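\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}

\newcommand{\lfp}{\operatorname{lfp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\GE}{\mathit{GE}}
\newcommand{\Gr}{\mathrm{Grounded}(*)}
\newcommand{\FPNP}{\mathrm{FP}^{\mathrm{NP}}}

\begin{document}

\title{A Complexity Dichotomy for Grounded Semantics in\\
Fuzzy Argumentation over Regular T-norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In abstract argumentation the \emph{grounded extension} is cheap to compute.
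Wang and Shen showed that its fuzzy counterpart is \emph{SCC-recursive}, which reduces its computation to single strongly connected components but leaves the cost of a component open.
We determine this cost when attackers and attacks are combined by any \emph{regular} t-norm, that is, a continuous t-norm with finitely many piecewise smooth, efficiently computable generators.
Degrees are given in binary, and the task is to find a subset of the grounded extension that one more step of defence raises by at most $2^{-k}$.
There are two cases, separated by the monotonicity of an explicit ratio of derivatives.
In the first the task takes polynomial time, by a decomposition along the scale of degrees combined with a recent fixed-point search.
In the second it is $\FPNP$-complete, and the grounded degree of an argument is NP-hard to approximate within a constant, even in bipartite frameworks whose cycles all pass through one argument.
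For semialgebraic t-norms of the second kind, SCC-recursion takes time exponential only in the size of the largest component, and this is optimal under the Exponential Time Hypothesis.
For seven standard families of t-norms with rational parameters, the same criterion decides whether the grounded degrees themselves can be approximated in polynomial time, assuming $\mathrm{P}\ne\mathrm{NP}$.
\end{abstract}

\section{Introduction}

Abstract argumentation \cite{Dung} models a dispute as a directed graph of arguments and attacks, and a \emph{semantics} says which arguments survive.
The \emph{grounded} semantics has a special place among the classical ones.
It gives a unique and cautious answer, and this answer is found in polynomial time by iterating defence.

\emph{Fuzzy argumentation frameworks} (FAFs) attach degrees to arguments and attacks \cite{Janssen,Wu}.
In the fuzzy extension semantics of Wu et al.\ \cite{Wu}, the degree of an attacker is combined with the degree of its attack by a \emph{t-norm}.
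Their choice is the minimum, but the definitions make equal sense for the product, the \L ukasiewicz t-norm and the other conjunctions of fuzzy logic.

\emph{SCC-recursiveness} \cite{BGG} allows a framework to be evaluated one strongly connected component (SCC) at a time.
Wang and Shen \cite{WS} established it for fuzzy extension semantics under the minimum, and named concrete algorithms as a next step.
Their schema hands each component to a \emph{base function}, whose cost is not analysed.
Under the minimum the grounded base function is harmless, because iteration only produces the degrees in the input and their complements.
Under other t-norms iteration creates new degrees, and it may take exponentially many steps or never stop.
This raises two questions.
For which t-norms does grounded reasoning remain tractable?
When it does not, how much does SCC-recursion save?

We work with \emph{regular} t-norms (Definition~\ref{def:regular}), a class that contains the usual parametric families with rational parameters.
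The criterion is easiest to state for a t-norm with a single additive generator $f$.
We call such a t-norm \emph{damping} if
\[
\kappa(x)=\frac{f'(1-x)}{f'(x)}
\]
is non-decreasing, and \emph{amplifying} otherwise.
Let $\Gr$ be the task of finding a subset of the grounded extension that defence raises by at most $2^{-k}$, given $k$ in unary and an FAF with degrees in binary.
We prove the following for every regular t-norm~$*$.
\begin{itemize}
\item If $*$ is damping, then $\Gr$ is solvable in polynomial time (Theorem~\ref{thm:easy}).
Under either of two further conditions, the grounded degrees themselves can be computed to $k$ bits (Theorem~\ref{thm:degrees}).
\item If $*$ is amplifying, then $\Gr$ is $\FPNP$-complete, and it is NP-hard to approximate a grounded degree within some constant (Theorems~\ref{thm:hard} and~\ref{thm:main}).
This holds for bipartite FAFs that become acyclic when one argument is deleted.
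\item If $*$ is semialgebraic, then SCC-recursion solves $\Gr$ in time $2^{O(s)}$ times a polynomial, where $s$ is the size of the largest SCC.
If $*$ is also amplifying, the Exponential Time Hypothesis rules out $2^{o(s)}$ (Theorem~\ref{thm:scc}).
\end{itemize}
The boundary runs through familiar families.
For example, the Acz\'el--Alsina t-norm with rational parameter $p>0$ is tractable for $p\ge 1-\ln 2$ and NP-hard for $p<1-\ln 2$.

The algorithm rests on a second decomposition, along the scale of degrees instead of the attack graph.
Each resulting piece is nonexpansive in suitable coordinates, and is solved by the search procedure of a 2026 preprint \cite{OpenAI}.
The hardness proof shows that any local failure of the criterion lets the degree of a single argument sweep through all assignments of a Boolean formula.

Section~\ref{sec:prelim} fixes the definitions.
Section~\ref{sec:scc} develops the two decompositions.
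Section~\ref{sec:main} proves the classification, and Section~\ref{sec:examples} applies it to concrete t-norms.
Section~\ref{sec:discussion} reviews earlier work and states what remains open.

\section{Preliminaries}\label{sec:prelim}

Vectors are ordered coordinatewise and measured in the maximum norm.
A scalar added to a vector is added to every coordinate.
For a closed interval or a box $K$, we write $\pi_K$ for clipping to $K$.
A function has a \emph{polynomial modulus} if inputs within $2^{-\mathrm{poly}(k)}$ of each other have values within $2^{-k}$.

\subsection{T-norms}

A \emph{t-norm} is a commutative, associative, non-decreasing operation $*$ on $[0,1]$ with unit $1$.
Every continuous t-norm has the following form \cite[Chapter~5]{KMP}.
There are intervals $[a_i,b_i]$ with disjoint nonempty interiors, called \emph{summands}, and continuous strictly decreasing \emph{generators} $f_i:[a_i,b_i]\to[0,\infty]$ with $f_i(b_i)=0$, such that
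\[
x*y=\begin{cases}
f_i^{-1}\bigl(\min\{f_i(a_i),\,f_i(x)+f_i(y)\}\bigr)&\text{if }x,y\in[a_i,b_i],\\
\min\{x,y\}&\text{if no summand contains both.}
\end{cases}
\]
A point $e$ is \emph{idempotent} if $e*e=e$, and then $e*r=\min\{e,r\}$ for all $r$.
The endpoints of summands are idempotent.
The t-norm is \emph{Archimedean} if $[0,1]$ is a summand.
The minimum has no summands.
The product and the \L ukasiewicz t-norm are Archimedean, with generators $-\ln x$ and $1-x$.

\begin{defn}\label{def:regular}
A continuous t-norm is \emph{regular} if it has finitely many summands, their endpoints are rational, and each generator $f:[a,b]\to[0,\infty]$ satisfies the following for some polynomial $P$.
\begin{itemize}
\item[(R1)] Outside a finite set, $f$ is twice continuously differentiable and $f'<0$.
\item[(R2)] For rational $x\in(a,b]$, the value $f(x)$ can be approximated within $2^{-k}$ in time polynomial in $k$ and the length of $x$.
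\item[(R3)] Let $a+2^{-k}\le x<y\le b$.
If $y-x\le 2^{-P(k)}$, then $f(x)-f(y)\le 2^{-k}$.
If $y-x\ge 2^{-k}$, then $f(x)-f(y)\ge 2^{-P(k)}$.
\end{itemize}
\end{defn}

By (R2), $f$ is at most $2^{\mathrm{poly}(k)}$ on $[a+2^{-k},b]$, and by (R3) it can be inverted there by bisection.
For $x,y\in[a,b]$, the value $\max\{x*y,a+2^{-k}\}$ involves $f$ only on this interval.
Hence a regular t-norm has a polynomial modulus and can be approximated in polynomial time.
Throughout, the t-norm is fixed, and constants and polynomials may depend on it.

\subsection{Fuzzy Argumentation Frameworks}

An FAF over a finite set $Args$ is a pair $\cF=\langle\cA,\cR\rangle$ with $\cA:Args\to[0,1]$ and $\cR:Args\times Args\to[0,1]$.
We call $\cR_{BA}=\cR(B,A)$ the \emph{weight} of the attack from $B$ to $A$, and put $Att(A)=\{B\mid \cR_{BA}>0\}$.
Fuzzy sets of arguments are vectors in $[0,1]^{Args}$, and inclusion is the order $\le$.

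A fuzzy set $E$ \emph{weakens} an argument $A$ to the degree
\[
N(E)(A)=\min\Bigl\{\cA(A),\ \min_{B\in Att(A)}\bigl(1-E(B)*\cR_{BA}\bigr)\Bigr\}.
\]
It \emph{defends} $A$ to a degree $d\le\cA(A)$ if every weakened attack is tolerable, meaning that $N(E)(B)*\cR_{BA}+d\le1$ for all $B$.
So the \emph{characteristic function}, which returns the largest defended degrees, is $F=N\circ N$.
It is monotone and continuous.

\begin{defn}
The \emph{grounded extension} $\GE$ is the least fixed point of $F$.
A fuzzy set $E$ is \emph{admissible} if $E\le N(E)$ and $E\le F(E)$, and \emph{preferred} if it is maximal admissible.
\end{defn}

For $*=\min$ these are the definitions of \cite{Wu,WS}.
In general $\GE$ may be irrational, so we need a notion of approximation.

\begin{defn}
A fuzzy set $E$ is \emph{$\eps$-grounded} if $E\le\GE$ and $F(E)\le E+\eps$.
The problem $\Gr$ is to find a rational $2^{-k}$-grounded set, given $k$ in unary and an FAF with rational degrees in binary.
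\end{defn}

This is the guarantee one gets by iterating $F$ from the empty set until no degree rises by more than $\eps$, which takes at most $|Args|/\eps+1$ steps.
For a fixed FAF, the $\eps$-grounded sets converge to $\GE$ as $\eps\to0$, by compactness.

\section{SCC-recursiveness}\label{sec:scc}

\subsection{Decomposition along the Graph}

For a weight $r$, define the two \emph{sections}
\[
\tau_r(x)=x*r,\qquad \sigma_r(x)=1-(1-x)*r .
\]
They are non-decreasing, they satisfy $\tau_r(x)\le x\le\sigma_r(x)$, and both are the identity when $r=1$.
Give each argument a degree of acceptance $x_A$ and a degree of rejection $y_A$, subject to
\begin{equation}\label{eq:system}
\begin{aligned}
x_A&=\min\Bigl\{\cA(A),\ \min_{B\in Att(A)}\sigma_{\cR_{BA}}(y_B)\Bigr\},\\
y_A&=\max\Bigl\{1-\cA(A),\ \max_{B\in Att(A)}\tau_{\cR_{BA}}(x_B)\Bigr\}.
\end{aligned}
\end{equation}
Let $V$ be the set of these variables.
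The right-hand sides form a monotone map $\Phi$ on $[0,1]^V$, namely $\Phi(x,y)=(N(1-y),\,1-N(x))$.
Its least fixed point is $z^*=(\GE,\,1-N(\GE))$.

For any monotone self-map $\Psi$ of a box, call a point $z$ of the box \emph{$\eps$-least} if $z\le\lfp\Psi$ and $\Psi(z)\le z+\eps$.
We use three simple facts.
First, $\Psi(z)\le z$ implies $\lfp\Psi\le z$, by the Knaster--Tarski theorem.
Second, lowering an $\eps$-least point by at most $\eps'$ within the box gives an $(\eps+\eps')$-least point.
Third, if $(x,y)$ is $\eps$-least for $\Phi$, then $1-N(x)\le y+\eps$ and $N(1-y)\le x+\eps$.
For a regular t-norm $N$ has a polynomial modulus, so $x$ is $2^{-k}$-grounded once $\eps\le2^{-\mathrm{poly}(k)}$.
It therefore suffices to compute $\eps$-least points of $\Phi$.

The next lemma shows that errors do not accumulate along a decomposition.

\begin{lem}\label{lem:blocks}
Let $\Psi$ be a monotone self-map of a box.
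Let $V_1,\dots,V_m$ partition the variables so that the coordinates of $\Psi$ in $V_i$ depend only on $V_1\cup\dots\cup V_i$.
Given $z$, let $\Psi_i$ be the map on the variables $V_i$ obtained by fixing the earlier ones at $z$.
If $z|_{V_i}$ is $\eps$-least for $\Psi_i$ for all $i$, then $z$ is $\eps$-least for $\Psi$.
\end{lem}

\begin{proof}
The inequality $\Psi(z)\le z+\eps$ holds block by block.
Let $w=\lfp\Psi$, and suppose that $z\le w$ on the blocks before $V_i$.
Then $\Psi_i(w|_{V_i})\le w|_{V_i}$ by monotonicity, so $z|_{V_i}\le\lfp\Psi_i\le w|_{V_i}$.
\end{proof}

The lemma applies to $\Phi$ with one block for each SCC, in topological order.
In each equation of \eqref{eq:system}, the attackers from earlier SCCs then merge into the constant term.
These constants play the roles of the defended and restricted components of \cite{WS}, and the case $\eps=0$ is their schema for grounded semantics, now for any continuous t-norm.

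\subsection{Decomposition along the Degrees}

Let $*$ be regular.
The points $0$, $1$, $a_i$, $b_i$, $1-a_i$, $1-b_i$ cut $[0,1]$ into finitely many closed intervals, which we call \emph{bands}.
On the interior of a band $J$ we define up to two increasing functions:
\[
\alpha(x)=-f_i(x)\quad\text{if }J\subseteq[a_i,b_i],\qquad
\beta(x)=f_j(1-x)\quad\text{if }1-J\subseteq[a_j,b_j].
\]
The band is \emph{two-sided} if both are defined.

If $\alpha$ is defined and $r\in(a_i,b_i)$, then $\tau_r$ subtracts $f_i(r)$ in the coordinate $\alpha$, as long as the result stays inside $J$.
Otherwise $\tau_r(x)=\min\{x,r\}$ on $J$.
Dually, $\sigma_r$ either adds $f_j(r)$ in the coordinate $\beta$ or equals $\max\{x,1-r\}$.

\begin{defn}
A regular t-norm is \emph{damping} if, on each two-sided band, the ratio $\kappa=\beta'/\alpha'$ is non-decreasing outside the finitely many exceptional points of (R1).
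Otherwise it is \emph{amplifying}.
\end{defn}

An Archimedean t-norm has one band, and $\kappa$ is the ratio from the introduction.
In general, influence between bands is acyclic, just as it is between SCCs.

\begin{lem}\label{lem:order}
The bands can be linearly ordered so that the following holds for distinct bands $J,J'$ and every section $\phi$: if $\pi_J\circ\phi$ is not constant on $J'$, then $J'$ precedes $J$.
\end{lem}

\begin{proof}
Let $e$ be the common endpoint of two adjacent bands.
Then $e$ or $1-e$ is idempotent.
Put the lower band first if $e$ is idempotent, and the upper band first otherwise.
This orients a path, so it extends to a linear order.

Suppose that $\pi_J\circ\tau_r$ is not constant on $J'$.
Since $\tau_r(x)\le x$, the band $J'$ lies above $J$.
If $e$ is idempotent and $x\ge e$, then $\min\{e,r\}\le x*r\le r$, so $\min\{e,\tau_r(x)\}$ does not depend on $x$.
Hence no endpoint between $J$ and $J'$ is idempotent, and $J'$ precedes $J$.

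Dually, suppose that $\pi_J\circ\sigma_r$ is not constant on $J'$.
Then $J'$ lies below $J$, and $1-e$ is not idempotent for any endpoint $e$ between them.
So all these endpoints are idempotent, and again $J'$ precedes $J$.
\end{proof}

Define the \emph{scale} $\rho$ of a band to be $\alpha$ if it is defined, otherwise $\beta$ if it is defined, and otherwise the identity.

\begin{lem}\label{lem:scale}
Let $*$ be damping, and let $K$ be a closed interval in the interior of a band with scale $\rho$.
For every section $\phi$, the map $\pi_K\circ\phi$ is nonexpansive on $K$ in the metric $|\rho(x)-\rho(y)|$.
\end{lem}

\begin{proof}
Taking a minimum or a maximum with a constant is nonexpansive in any scale.
So is a clipped translation in the coordinate $\rho$.
The only other case is that the band is two-sided, $\rho=\alpha$, and $\phi$ is an upward translation in $\beta$.

The function $h=\beta\circ\alpha^{-1}$ is continuous and strictly increasing, with derivative $\kappa\circ\alpha^{-1}$ outside a finite set.
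Hence it is convex.
Let $x<y$ in $K$ have images $x',y'$, and put $d=\alpha(y)-\alpha(x)$.
We have $x'\ge x$ and $\beta(y')-\beta(x')\le\beta(y)-\beta(x)$.
If $\alpha(y')-\alpha(x')>d$, then convexity gives
\[
\beta(y')-\beta(x')>h(\alpha(x')+d)-h(\alpha(x'))\ge h(\alpha(x)+d)-h(\alpha(x))=\beta(y)-\beta(x),
\]
a contradiction.
\end{proof}

\section{Complexity Characterization of Grounded Semantics}\label{sec:main}

\subsection{Damping T-norms}

We use the following search theorem, due to OpenAI \cite{OpenAI}.
The form below is the special case of \cite[Theorem~2.5]{ACIT} in which the targets are written in binary.

\begin{fact}\label{fact:search}
Let $L:\mathbb Z^n\to\{-1,1\}^n$.
Call a pair $(h,b)\in\{-1,1\}\times\mathbb Z^n$ \emph{consistent} if, for all $p\in\mathbb Z^n$ and all $i$,
\[
h(b_i-p_i)=\max_j h(b_j-p_j)\ge0\quad\text{implies}\quad L_i(p)=h .
\]
Given $n$, $\ell$ and oracle access to $L$, a deterministic algorithm running in time polynomial in $n$ and $\ell$ returns a vector $p\in\mathbb Z^n$ such that $h(b-p)\le0$ for every consistent pair with $\|b\|\le2^\ell$.
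\end{fact}

The next lemma applies it to a contraction in the standard way; compare \cite{ACIT,Comin,Fearnley}.

\begin{lem}\label{lem:nonexp}
Let $M\ge1\ge\eta$ be powers of two, and let $G:\mathbb R^n\to[0,M]^n$ be monotone and nonexpansive.
Given an oracle that approximates $G$, one can find in time polynomial in $n$ and $\log(M/\eta)$ a rational vector $\xi$ that lies below every fixed point of $G$ and satisfies $G(\xi)\le\xi+\eta$.
\end{lem}

\begin{proof}
Put $\theta=\eta/(2M)$ and $e=\eta/4$.
The map $G_\theta=(1-\theta)G$ is a monotone contraction.
Let $w$ be its fixed point.
Starting from any fixed point of $G$, the iterates of $G_\theta$ decrease to $w$, so $w$ lies below all fixed points of $G$.
Also $G(w)=w+\theta G(w)\le w+\eta/2$.

Put $\gamma=\theta e/8$.
Let $L_i(p)$ be the sign of an approximation within $\gamma$ of $G_\theta(\gamma p)_i-\gamma p_i$, with zero counted as positive.
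Let $b=\lfloor(w-e/2)/\gamma\rfloor$, and suppose that $b_i-p_i=\max_j(b_j-p_j)\ge0$.
Then $D=w_i-\gamma p_i$ is at least $e/2$, and $\gamma p\ge w-(D+\gamma)$.
Therefore
\[
G_\theta(\gamma p)_i-\gamma p_i\ge D-(1-\theta)(D+\gamma)\ge\theta D-\gamma\ge3\gamma .
\]
So $(1,b)$ is consistent, and by symmetry so is $(-1,\lceil(w+e/2)/\gamma\rceil)$.
Fact~\ref{fact:search} yields $p$ with $\|\gamma p-w\|\le e$.
The vector $\xi=\gamma p-e$ satisfies $w-2e\le\xi\le w$, and $G(\xi)\le G(w)\le\xi+\eta$.
\end{proof}

A scale may be unbounded at the ends of its band.
The algorithm therefore solves the middle parts of the bands by Lemma~\ref{lem:nonexp}, and crosses the ends by single steps of iteration.

\begin{thm}\label{thm:easy}
If $*$ is a regular damping t-norm, then $\Gr$ is solvable in deterministic polynomial time.
\end{thm}

\begin{proof}
We compute an $\eps$-least point of $\Phi$, where $\eps$ is a power of two.
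Put $\delta=\eps/16$.
We may assume that every band is longer than $2\delta$.
The \emph{core} of a band is the closed interval left after removing length $\delta$ at each end.
We maintain a point $z\le z^*$ whose coordinates are multiples of $\delta/4$, starting from $z=0$.
Each round has two steps.

\emph{Step 1.}
If $z_v$ lies in a core, let $u_v$ be the top of that core.
Otherwise let $u_v=z_v$.
Let $\Psi=\pi_{[z,u]}\circ\Phi$, a monotone self-map of the box $[z,u]$.
The point $\min\{z^*,u\}$ lies in this box and is not raised by $\Psi$, so $\lfp\Psi\le z^*$.
We compute a $\delta$-least point $z'$ of $\Psi$ as follows.

Variables outside the cores are constant on the box.
Group the others by band.
Clipping commutes with minima and maxima, so by Lemma~\ref{lem:order} these groups, suitably ordered, satisfy the hypothesis of Lemma~\ref{lem:blocks}.
It suffices to treat one group, with the earlier groups fixed.

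Add an integer to the scale $\rho$ of its band so that $\rho$ maps the core into some $[0,M]$, with $\log M$ polynomial in $\log(1/\eps)$.
Write the map of the group in the coordinate $\rho$, and extend it to all real vectors by first clipping to its box.
The resulting map $G$ is monotone, and it is nonexpansive by Lemma~\ref{lem:scale}.
By (R2) and (R3) it can be approximated in polynomial time.
Take $\xi$ from Lemma~\ref{lem:nonexp}.
Since $\xi\le\lfp G$, clipping $\xi$ to the box can only raise it, keeps it below $\lfp G$, and leaves $G(\xi)$ unchanged.
By (R3), for some $\eta=2^{-\mathrm{poly}(\log(1/\eps))}$ the corresponding point in the original coordinates is $(\delta/2)$-least.
Lower it within the box by at most $\delta/2$, to multiples of $\delta/4$.
This gives the required $\delta$-least point for the group.

\emph{Step 2.}
Approximate $\Phi(z')-z'$ within $\delta$.
If all the approximations are at most $15\delta$, return $z'$, which is $\eps$-least for $\Phi$.
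Otherwise we have found $v$ with $\Phi(z')_v>z'_v+14\delta$.
Raise $z'_v$ by $4\delta$ and take the result as the new $z$.
It still lies below $z^*$, because $\Phi(z')\le\Phi(z^*)=z^*$.

It remains to count the rounds.
In the second case of Step~2 we have $\min\{\Phi(z')_v,u_v\}\le\Psi(z')_v\le z'_v+\delta$, and hence $u_v\le z'_v+\delta$.
So the new $z_v$ is at least $u_v+3\delta$.
The gaps left by the cores have length at most $2\delta$, so $z_v$ has moved strictly above an endpoint of a core that it did not exceed before.
Coordinates never decrease, and the number of cores is constant.
Hence there are $O(|V|)$ rounds.
\end{proof}

\subsection{Amplifying T-norms}

Hardness requires two lemmas.
The first turns monotone equations into attacks.
A \emph{network} is a finite system with one equation for each variable $z_v$, whose right-hand side is a rational constant in $[0,1]$, $\min\{z_u,z_w\}$, $\max\{z_u,z_w\}$, $\tau_r(z_u)$ or $\sigma_r(z_u)$, with $r$ rational.

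\begin{lem}\label{lem:network}
Every network can be turned into a bipartite FAF of linear size, with an argument $A_v$ for each variable and at most two attackers per argument, such that the following hold.
On the arguments $A_v$, the grounded extension is the least solution of the network, and every $\eps$-grounded set is an $\eps$-least point of it.
If one variable lies on all cycles of the network, then its argument lies on all cycles of the FAF.
\end{lem}

\begin{proof}
For a constant, let $A_v$ be unattacked and have that degree.
All other arguments have degree $1$.
For the other equations use fresh arguments $B,B'$ and the following attacks, of weight $1$ unless marked:
\[
\begin{array}{ll}
\min\{z_u,z_w\}: & A_u\to B\to A_v,\quad A_w\to B'\to A_v;\\
\max\{z_u,z_w\}: & A_u\to B\to A_v,\quad A_w\to B;\\
\tau_r(z_u): & A_u\xrightarrow{r}B\to A_v;\\
\sigma_r(z_u): & A_u\to B\xrightarrow{r}A_v.
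\end{array}
\]
In each case $F(E)(A_v)$ is the right-hand side of the equation for $z_v$, evaluated at $(E(A_u))_u$.
So the iterates of $F$ from $0$ restrict to those of the network, and the claims follow.
\end{proof}

The second lemma builds a monotone function that can drop below the diagonal only at points encoding satisfying assignments.
Fix a real $\lambda\ge2$ and an integer $Q\ge2\lambda+1$, and put $\delta_j=Q^{-j}$.
A \emph{$\lambda$-circuit} in a real variable $t$ is an acyclic circuit with two sources, carrying $\lambda t$ and $0$.
Its gates take a binary minimum, take a binary maximum, or add a constant from $[-1,1]$.

Identify assignments to $X_1,\dots,X_n$ with vectors $\omega\in\{-1,1\}^n$, where $1$ means true.
Encode $\omega$ by $t_\omega=\sum_j\omega_j\delta_j$, which lies in $[-\frac14,\frac14]$.
Decode a real $t$ by
\[
e_1=t,\qquad \omega_j(t)=\operatorname{sgn}e_j,\qquad e_{j+1}=e_j-\omega_j(t)\,\delta_j ,
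\]
where $\operatorname{sgn}0=1$.
Then $\omega(t_\omega)=\omega$, and $\omega(t)$ is lexicographically non-decreasing in $t$.

\begin{lem}\label{lem:sweep}
Let $\varphi$ be a CNF formula of length $m$ in $n\le m$ variables, with no empty clause, and put $\mu=Q^{-n-1}/2$.
There is an explicit $\lambda$-circuit $g$ with $O(m)$ gates such that:
\begin{itemize}
\item[(a)] if $\omega$ satisfies $\varphi$, then $g(t_\omega)\le t_\omega-\mu$;
\item[(b)] if $g(t)\le t+\mu$, then $\omega(t)$ satisfies $\varphi$;
\item[(c)] for $|t|\le2$, all values in the circuit lie in $[-3\lambda,3\lambda]$.
\end{itemize}
\end{lem}

\begin{proof}
Put $b=\lambda-1\ge1$ and $\nu_j=b\delta_j/\lambda$.
Let $p_1=\lambda t$ and $q_1=0$, and define
\begin{align*}
p_{j+1}&=\max\{p_j-b\delta_j,\ \min\{q_j,\ p_j+b\delta_j\}\},\\
q_{j+1}&=\max\{q_j-\delta_j,\ \min\{p_j,\ q_j+\delta_j\}\}.
\end{align*}
Give the literals the values $\ell(X_j)=q_j+\nu_j$ and $\ell(\neg X_j)=p_j+b\nu_j$.
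Add the clauses $X_j\vee\neg X_j$ to $\varphi$, and let
\[
g(t)=\mu+\max_{\text{clauses }C}\ \min_{Y\in C}\ \ell(Y).
\]
Along any path the added constants have total absolute value at most $b/4+1\le\lambda$, which gives (c).

Say that level $j$ is \emph{aligned} if $p_j=t+be_j$ and $q_j=t-e_j$.
Level $1$ is aligned.
At an aligned level,
\begin{equation}\label{eq:literals}
\ell(X_j)-t=\nu_j-e_j,\qquad \ell(\neg X_j)-t=b(\nu_j+e_j).
\end{equation}
Suppose that level $j$ is aligned and $|e_j|\ge\nu_j$.
Then $p_j-q_j=\lambda e_j$ has absolute value at least $b\delta_j\ge\delta_j$.
So $p_{j+1}=p_j-\omega_j(t)b\delta_j$ and $q_{j+1}=q_j+\omega_j(t)\delta_j$, and level $j+1$ is aligned.

For (a), take $t=t_\omega$.
Then
\[
\omega_je_j\ \ge\ \delta_j-\sum_{i>j}\delta_i\ \ge\ \delta_j-\frac{\delta_j}{2\lambda}\ =\ \nu_j+\frac{\delta_j}{2\lambda}\ \ge\ \nu_j+2\mu .
\]
Hence all levels are aligned, and by \eqref{eq:literals} each true literal has value at most $t-2\mu$.
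Every clause contains such a literal.

For (b), the hypothesis says that every clause has a literal of value at most $t$.
At an aligned level, the clause $X_j\vee\neg X_j$ then forces $|e_j|\ge\nu_j$.
By induction all levels are aligned.
By \eqref{eq:literals}, every literal of value at most $t$ is true under $\omega(t)$.
\end{proof}

We now show that any amplifying t-norm simulates these circuits in a small window of degrees.

\begin{thm}\label{thm:hard}
Let $*$ be a regular amplifying t-norm.
There are rationals $c$ and $\Delta>0$ with the following property.
From a CNF formula $\varphi$ of length $m$ one can construct in polynomial time an FAF with $O(m)$ arguments and attacks, an argument $A$ and an integer $k=O(m)$ such that:
\begin{itemize}
\item[(a)] the FAF is bipartite, every argument has at most two attackers, and one argument lies on all cycles;
\item[(b)] $\GE(A)=c-\Delta$ if $\varphi$ is satisfiable, and $\GE(A)=c+\Delta$ otherwise;
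\item[(c)] from any rational $2^{-k}$-grounded set one can compute in polynomial time the lexicographically first satisfying assignment, or conclude that there is none.
\end{itemize}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:network} it suffices to construct a network.

\emph{An amplifier.}
The interior of some two-sided band contains points $c'<c$, not exceptional for (R1), with $\kappa(c')>\kappa(c)$.
By continuity we may take them rational.
Let $f_i,f_j$ be the generators that define $\alpha,\beta$ on this band.
There are real weights $r\in(c',b_i)$ and $r'\in(1-c,b_j)$ with
\[
f_i(r)=\alpha(c)-\alpha(c'),\qquad f_j(r')=\beta(c)-\beta(c').
\]
Then $\tau_r(c)=c'$ and $\sigma_{r'}(c')=c$.
So $\sigma_{r'}\circ\tau_r$ fixes $c$ and is $C^2$ near $c$, and its derivative at $c$ is
\[
\frac{\alpha'(c)}{\alpha'(c')}\cdot\frac{\beta'(c')}{\beta'(c)}=\frac{\kappa(c')}{\kappa(c)}>1 .
\]
Let $H$ be a fixed iterate of this map with $\lambda=H'(c)\ge2$.
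Fix a rational $\Delta>0$ so small that $H'\ge\frac32$ on $I=[c-\Delta,c+\Delta]$, and that the evaluation of $H$ on $I$ stays in small neighbourhoods of $c$ and $c'$ free of exceptional points.

The derivatives of $\alpha$ and $\beta$ at $c$ and $c'$ can be approximated in polynomial time by difference quotients, by (R1) and (R2).
Hence so can $\lambda$ and the constants of the circuit $g$ that Lemma~\ref{lem:sweep} gives for $\varphi$.

\emph{Simulating the circuit.}
Let $\eta$ be a small power of two, chosen below, and write $\iota(\xi)=c+\eta\xi$.
By bisection, replace $r$ and $r'$ with rationals whose generator values are correct within $\eta^2$.
This gives a chain of sections $\tilde H$ with $\tilde H=H+O(\eta^2)$ on $I$.
In particular,
\[
\tilde H(\iota(t))=\iota(\lambda t)+O(\eta^2)\qquad(|t|\le2).
\]
To add a constant $\gamma\in[-1,0)$, find by bisection a rational weight $w$ with $f_i(w)=-\alpha'(c)\eta\gamma+O(\eta^2)$.
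For $|\xi|\le3\lambda+1$, Taylor's theorem gives
\[
\alpha\bigl(\tau_w(\iota(\xi))\bigr)=\alpha(c)+\alpha'(c)\,\eta\,(\xi+\gamma)+O(\eta^2),
\]
and so $\tau_w(\iota(\xi))=\iota(\xi+\gamma)+O(\eta^2)$.
For $\gamma\in(0,1]$, use $\sigma_w$ with $f_j(w)=\beta'(c)\eta\gamma+O(\eta^2)$ in the same way.
The source $0$ becomes the constant $c$, and minima and maxima commute with $\iota$.

All gates of $g$ are nonexpansive, so the errors add along paths.
We obtain an acyclic network computing a monotone function $G$ with
\begin{equation}\label{eq:simulate}
\bigl|G(\iota(t))-\iota(g(t))\bigr|\le O(m\eta^2)\le\eta\mu/2\qquad(|t|\le2),
\end{equation}
for a suitable $\eta=2^{-O(m)}$.
The same bound holds at every gate, by induction.
Together with Lemma~\ref{lem:sweep}(c), it keeps all values in the range where the estimates above apply.
All weights are found in time polynomial in $m$.

\emph{Closing the loop.}
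Add the equation $z_0=\hat G(z_0)$, where
\[
\hat G(z)=\max\{\iota(-1),\ \min\{G(z),\ \iota(1)\}\}.
\]
All cycles pass through $z_0$.
In the least solution $z_0$ equals $\lfp\hat G$, which we write as $\iota(t^*)$ with $|t^*|\le1$.
If $\varphi$ is unsatisfiable, then Lemma~\ref{lem:sweep}(b) and \eqref{eq:simulate} give $G(\iota(t))>\iota(t)$ for all $|t|\le1$, so $t^*=1$.
If $\omega$ satisfies $\varphi$, then Lemma~\ref{lem:sweep}(a) and \eqref{eq:simulate} give $\hat G(\iota(t_\omega))\le\iota(t_\omega)$, so
\begin{equation}\label{eq:below}
t^*\le t_\omega\le\tfrac14 .
\end{equation}

\emph{Widening the gap.}
Apply to $z_0$ the section that simulates adding $-\frac12$.
For small $\eta$ the result lies in $I$.
It is at most $c-\eta/8$ if $\varphi$ is satisfiable, and at least $c+\eta/8$ otherwise.
On such points $\pi_I\circ\tilde H$ preserves the side of $c$, and either multiplies the distance from $c$ by at least $\frac54$ or returns an endpoint of $I$.
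A chain of $O(\log(1/\eta))=O(m)$ copies of this map therefore ends at exactly $c-\Delta$ or $c+\Delta$.
Let $A$ be the argument of its last variable.
The chain adds no cycles, so (a) and (b) hold.

\emph{Decoding.}
Suppose that $\varphi$ is satisfiable, and let $z$ be an $\eps$-least point of the network with $\eps\le\eta/2$.
Then $\iota(-1)-2\eps\le z_0\le\iota(t^*)$, so $z_0=\iota(t)$ with $-2\le t\le t^*$.
Each variable is at least its right-hand side minus $\eps$.
The gates are monotone, and uniformly Lipschitz near the values that they receive on input $z_0$.
Induction along the acyclic part thus gives $\hat G(z_0)\le z_0+2^{O(m)}\eps$.
For a suitable $\eps=2^{-k}$ with $k=O(m)$, the last term is at most $\eta\mu/2$.

By \eqref{eq:below} we then have $\hat G(z_0)<\iota(1)$, and so $G(z_0)\le z_0+\eta\mu/2$.
Now \eqref{eq:simulate} gives $g(t)\le t+\mu$, and $\omega(t)$ satisfies $\varphi$ by Lemma~\ref{lem:sweep}(b).
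Since $t\le t_\omega$ for every satisfying $\omega$, it is the first such assignment.
For (c), we therefore compute $\omega(t)$ and test it.
If it fails, $\varphi$ is unsatisfiable.
\end{proof}

\subsection{The Grounded Degrees}

An $\eps$-grounded set need not be within $\eps$ of $\GE$.
We give two conditions under which polynomially many extra bits close the gap.

\begin{defn}
A regular t-norm has \emph{affine sections} if, for rational $r$, the map $\tau_r$ is piecewise affine, with rational breakpoints and coefficients computable from $r$ in polynomial time.
It is \emph{strictly damping} if it is Archimedean and there are constants $C,d>0$ such that $\ln\kappa(y)-\ln\kappa(x)\ge C(y-x)^d$ for all non-exceptional $x<y$.
\end{defn}

Attacks of weight $1$ never damp anything.
The following lemma uses the minimality of $z^*$ to bypass them.

\begin{lem}\label{lem:trace}
Let $z$ be $\eps$-least for $\Phi$, put $n=|V|$, and suppose that $z^*_v-z_v>n\eps$.
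Then there are a variable $u$ and a section $\phi$ occurring in \eqref{eq:system}, of weight less than $1$, with $\phi(z_u)\le z_v+n\eps$ and $\phi(z^*_u)\ge z^*_v$.
\end{lem}

\begin{proof}
In each minimum of \eqref{eq:system}, select one term that attains it at $z$.
In each maximum, select all terms that attain it at $z^*$.
A selected term in the equation of $w$ is at most $z_w+\eps$ at $z$, and at least $z^*_w$ at $z^*$.

Let $U$ consist of $v$ and the variables reached from it through selected terms of weight $1$.
Every $w\in U$ has $z_w\le z_v+(n-1)\eps$ and $z^*_w\ge z^*_v>0$.
So every selected term in an equation of $U$ is at most $z_v+n\eps$ at $z$, and at least $z^*_v$ at $z^*$.
In particular, it is not a constant.
If one of these terms has weight less than $1$, we are done.

Otherwise, let $U'$ be the part of $U$ on which $z^*$ is largest.
The selected terms in the equations of $U'$ are variables of $U'$.
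Lower $z^*$ on $U'$ by a common small amount.
Each minimum in $U'$ then falls by at least this amount, and so does each maximum, because its unselected terms have slack.
The new point is not raised by $\Phi$, contradicting $z^*=\lfp\Phi$.
\end{proof}

\begin{thm}\label{thm:degrees}
Let $*$ be a regular damping t-norm.
\begin{itemize}
\item[(a)] If $*$ has affine sections, then $\GE$ can be computed exactly in polynomial time.
\item[(b)] If $*$ is strictly damping, then $\GE$ can be approximated within $2^{-k}$ in time polynomial in $k$ and the input length.
\end{itemize}
\end{thm}

\begin{proof}
Call a positive quantity \emph{noticeable} if it is at least $2^{-q}$, for a fixed polynomial $q$ in $k$ and the input length.
By the proof of Theorem~\ref{thm:easy}, we can approximate $z^*$ if there is a noticeable $\eps$ for which all $\eps$-least points are within $2^{-k}$ of $z^*$.

(a) Choose an affine piece for each section in \eqref{eq:system}, and a term attaining each minimum and maximum.
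These choices cover $[0,1]^V$ by polytopes with descriptions of polynomial length, on each of which $\Phi$ is affine.
Intersect a polytope containing $z^*$ with $\{\Phi(z)\le z\}$.
The point $z^*$ is the unique minimizer of the coordinate sum there.
So it is a vertex, and has polynomial length.

For each polytope of the cover and each $v$, minimize $e\in[0,1]$ subject to $\Phi(z)\le z+e$ and $z_v\le z^*_v-2^{-k}$.
If this linear program is feasible, its value is positive by the Knaster--Tarski theorem, and hence noticeable.
Any $\eps$ below all these values works.
With $k$ polynomially large, continued fractions recover $z^*$ exactly.

(b) Let $f$ be the generator, put $\psi=\kappa/(1+\kappa)$, and define
\[
\chi(x)=\int_0^x\psi\,d\alpha=\int_0^x\frac{\alpha'\beta'}{\alpha'+\beta'}\,dt .
\]
The last integrand is symmetric about $\frac12$.
On $[\frac12,1]$ it lies between $\alpha'/2$ and $\alpha'$, because $\kappa$ is increasing and $\kappa(1-x)=1/\kappa(x)$.
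So $\chi$ is finite and strictly increasing, and by (R3) both $\chi$ and its inverse have polynomial moduli.

We claim the following.
Let $\phi$ be a section in \eqref{eq:system} of weight $r<1$, and let $\phi(y)-\phi(x)\ge\theta$ with $\theta$ noticeable.
Then
\begin{equation}\label{eq:gain}
\chi(y)-\chi(x)\ \ge\ \chi(\phi(y))-\chi(\phi(x))+\theta'
\end{equation}
for a noticeable $\theta'$ that does not depend on $x$ and $y$.

By symmetry we may take $\phi=\tau_r$.
Each $t\in(\phi(x),\phi(y))$ has a preimage $t^+\in(x,y)$, and $\alpha(t^+)=\alpha(t)+f(r)$.
Changing variables, it suffices to show that
\[
\int_{\phi(x)}^{\phi(y)}\bigl(\psi(t^+)-\psi(t)\bigr)\,d\alpha(t)
\]
is noticeable.
The integrand is non-negative.
Consider the middle third of the range, which lies in $[\theta/3,1-\theta/3]$.
By (R3), its $\alpha$-length is noticeable, and so are $f(r)$ and, on this third, $t^+-t$.
Strict damping then makes $\kappa(t^+)/\kappa(t)-1$ noticeable.
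Moreover $\kappa(t)$ is at least the ratio of the increments of $\beta$ and $\alpha$ over $[\theta/6,\theta/3]$, which is noticeable by (R2) and (R3).
The same bound holds for $1/\kappa(t)=\kappa(1-t)$.
Hence $\psi(t^+)-\psi(t)$ is noticeable on the middle third, which proves the claim.

Now let $z$ be $\eps$-least with $\|z^*-z\|>2^{-k}$.
Choose $v$ maximizing $D_v=\chi(z^*_v)-\chi(z_v)$.
Then $D_v$ is noticeable, so $z^*_v-z_v\ge2\theta$ for a noticeable $\theta$ that does not depend on $\eps$ or $z$.
If $|V|\eps\le\theta$, then Lemma~\ref{lem:trace} and \eqref{eq:gain} give a variable $u$ with
\[
D_u\ \ge\ \chi(z^*_v)-\chi(z_v+|V|\eps)+\theta' .
\]
For a small enough noticeable $\eps$ this exceeds $D_v$, a contradiction.
\end{proof}

\subsection{The Dichotomy and the Cost of SCC-recursion}

We can now state the classification.
A search problem is \emph{$\FPNP$-complete} if it is solvable in polynomial time with an NP oracle, and every function in $\FPNP$ can be computed in polynomial time from any valid answer to one instance of it.

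\begin{thm}\label{thm:main}
Let $*$ be a regular t-norm.
\begin{itemize}
\item[(a)] If $*$ is damping, then $\Gr$ is solvable in polynomial time.
\item[(b)] If $*$ is amplifying, then $\Gr$ is $\FPNP$-complete, and it is NP-hard to approximate $\GE(A)$ within some positive constant.
\item[(c)] If $*$ has affine sections, then deciding whether $\GE(A)\ge q$, for a given rational $q$, is in $\mathrm P$ when $*$ is damping and is coNP-complete when $*$ is amplifying.
\end{itemize}
\end{thm}

\begin{proof}
Part (a) is Theorem~\ref{thm:easy}.
Computing the lexicographically first satisfying assignment is $\FPNP$-complete \cite{Krentel}, so Theorem~\ref{thm:hard} gives all the hardness claims.

For membership in (b), put $\eps=2^{-k}$ and consider the fuzzy sets whose degrees are multiples of $\eps/4$.
Say that such a set $E$ \emph{passes} if a fixed polynomial-time approximation of $F(E)-E$, accurate within $\eps/4$, is at most $\eps/2$.
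A passing set satisfies $F(E)\le E+\eps$, and $\GE$ rounded down passes.
With an NP oracle, compute the coordinatewise minimum $E_0$ of all passing sets.
Then $E_0\le\GE$.
For each $A$, a passing set $E$ with $E(A)=E_0(A)$ gives $F(E_0)(A)\le F(E)(A)\le E_0(A)+\eps$.

In (c), the damping case is Theorem~\ref{thm:degrees}(a).
The proof there that $z^*$ has polynomial length does not use damping.
So $\GE(A)<q$ is always certified by a short rational $E$ with $F(E)\le E$ and $E(A)<q$.
\end{proof}

For amplifying t-norms, decomposition along SCCs brings an exponential saving.
Call $*$ \emph{semialgebraic} if its graph is defined by a Boolean combination of polynomial inequalities with rational coefficients.
The \emph{size} of an SCC is the number of arguments and attacks inside it.

\begin{thm}\label{thm:scc}
Let $*$ be regular, and let $s$ denote the size of the largest SCC of the input.
If $*$ is semialgebraic, then SCC-recursion solves $\Gr$ in time $2^{O(s)}$ times a polynomial in the input length.
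If $*$ is amplifying, then no algorithm solves it in time $2^{o(s)}$ times a polynomial, unless the Exponential Time Hypothesis fails.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:blocks}, it suffices to find an $\eps$-least point for each SCC in turn.
Merge the outside attackers into the constant terms, and round these down by at most $\eps/2$ to rationals in $[0,1]$.
Call the resulting map $\Psi$.
A point between $\lfp\Psi-\eps/2$ and $\lfp\Psi$ is $\eps$-least for the unrounded map.
We find one by binary search in each coordinate, using the equivalence
\[
(\lfp\Psi)_v\le q\iff\exists z\ \bigl(0\le z\le1\ \wedge\ \Psi(z)\le z\ \wedge\ z_v\le q\bigr).
\]
With an extra variable for the value of each section, this sentence has $O(s)$ variables and $O(s)$ atoms of bounded degree.
Expand it into $2^{O(s)}$ conjunctions.
Slack variables and a sum of squares turn each conjunction into one equation of bounded degree in $O(s)$ variables.
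An existential sentence over the reals with $m$ polynomials of degree at most $d\ge2$ in $n$ variables is decidable in time $(md)^{O(n)}$ times a polynomial in the length of its coefficients \cite{Renegar}.
This gives the upper bound.

Under the Exponential Time Hypothesis, satisfiability of 3-CNF formulas of length $m$ cannot be decided in time $2^{o(m)}$ \cite{IPZ}.
The instances of Theorem~\ref{thm:hard} have $s=O(m)$, which gives the lower bound.
\end{proof}

\section{Illustrating Examples}\label{sec:examples}

\begin{exmp}
If all generators are convex, then $\alpha'$ is non-increasing and $\beta'$ is non-decreasing, so the t-norm is damping.
By Theorem~\ref{thm:degrees}(a), the grounded extension is therefore exactly computable in polynomial time for the minimum, the product, the \L ukasiewicz t-norm, and their finite ordinal sums with rational endpoints.

For instance, take one \L ukasiewicz summand on $[0,\frac23]$.
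The bands are $[0,\frac13]$, $[\frac13,\frac23]$ and $[\frac23,1]$.
The point $\frac23$ is idempotent and $\frac13$ is not.
So each round of the algorithm settles the variables in the middle band first, whatever the attack graph.
\end{exmp}

\begin{exmp}
The Sugeno--Weber t-norm with parameter $-\frac12$ is $x*y=\max\{0,\,2-(2-x)(2-y)\}$.
Consider the chain
\[
A\xrightarrow{0.8}B\xrightarrow{0.75}C,
\]
where $B$ and $C$ have degree $1$.
If $A$ has a degree $x$ near $\frac12$, then $C$ is defended to the degree $\frac12+\frac32(x-\frac12)$.
Raising $A$ from $0.5$ to $0.6$ raises $C$ from $0.5$ to $0.65$.
Two copies of this chain form the amplifier of Theorem~\ref{thm:hard}, with $c'=\frac15$, $c=\frac12$ and $\lambda=\frac94$.
This t-norm has affine sections, so grounded acceptance is coNP-complete for it.
\end{exmp}

Table~\ref{tab:families} applies the criterion to seven standard families \cite{KMP}.

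\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lllll}
\hline
Family & Range & Generator $f(x)$ & $\kappa(x)$ & Amplifying\\
\hline
Yager & $p>0$ & $(1-x)^p$ & $\bigl(\frac{x}{1-x}\bigr)^{p-1}$ & $p<1$\\
Schweizer--Sklar & $p\ne0$ & $\frac{1-x^p}{p}$ & $\bigl(\frac{x}{1-x}\bigr)^{1-p}$ & $p>1$\\
Sugeno--Weber & $-1<p\ne0$ & $1-\frac{\ln(1+px)}{\ln(1+p)}$ & $\frac{1+px}{1+p-px}$ & $p<0$\\
Dombi & $p>0$ & $\bigl(\frac{1-x}{x}\bigr)^p$ & $\bigl(\frac{x}{1-x}\bigr)^{2p}$ & never\\
Hamacher & $p>0$ & $\ln\frac{p+(1-p)x}{x}$ & $\frac{x(p+(1-p)x)}{(1-x)(1-(1-p)x)}$ & never\\
Frank & $0<p\ne1$ & $\ln\frac{p-1}{p^x-1}$ & $\frac{1-p^{-x}}{1-p^{x-1}}$ & never\\
Acz\'el--Alsina & $p>0$ & $(-\ln x)^p$ & $\frac{x}{1-x}\bigl(\frac{\ln(1-x)}{\ln x}\bigr)^{p-1}$ & $p<1-\ln2$\\
\hline
\end{tabular}
\caption{The criterion for standard families of t-norms}
\label{tab:families}
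\end{table}

\begin{cor}
Fix a t-norm from Table~\ref{tab:families} with rational parameter $p$.
If $p$ lies in the range shown in the last column, then it is NP-hard to approximate a grounded degree within some positive constant.
Otherwise the grounded extension can be approximated within $2^{-k}$ in time polynomial in $k$ and the input length.
\end{cor}

\begin{proof}
The generators are smooth on $(0,1)$ and computable in polynomial time.
Their derivatives are bounded above and below in absolute value by constant multiples of powers of $x(1-x)$, and the generators are H\"older continuous near $1$.
So these t-norms are regular.

In the first six rows, $\kappa$ is strictly decreasing in the range shown.
In the first two rows, $p=1$ gives the \L ukasiewicz t-norm, which is covered by Theorem~\ref{thm:degrees}(a).
In all other cases of these six rows, $(\ln\kappa)'$ is bounded below by a positive constant, so the t-norm is strictly damping.
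For the Hamacher and Frank families this follows from $(\ln\kappa)'(x)=u(x)+u(1-x)$, with $u(x)=1/(x(1-(1-p)x))$ and $u(x)=\ln p/(p^x-1)$ respectively.

For the last row, put $L(x)=(x-1)/\ln x=\int_0^1x^t\,dt$.
Then
\[
x(1-x)\,(\ln\kappa)'(x)=1-(1-p)\bigl(L(x)+L(1-x)\bigr).
\]
Since $L''\le-\frac16$, we have $0<L(x)+L(1-x)\le1/\ln2-\frac16(x-\frac12)^2$, with equality at $x=\frac12$.
If $p<1-\ln2$, then $\kappa$ decreases at $\frac12$.
If $p\ge1-\ln2$, then $(\ln\kappa)'$ is at least a positive multiple of $(x-\frac12)^2$, so the t-norm is strictly damping with $d=3$.
Theorems~\ref{thm:hard} and~\ref{thm:degrees} finish the proof.
\end{proof}

\section{Discussion and Conclusion}\label{sec:discussion}

Three lines of earlier work bear on these results.

The first is decomposition in argumentation.
Baroni et al.\ introduced SCC-recursiveness in \cite{BGG}.
Wang and Shen \cite{WS} carried it over to the semantics of \cite{Wu}, and Lemma~\ref{lem:blocks} is an approximate version of their theorem for grounded semantics.
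The use of a general t-norm in argumentation goes back to Janssen et al.\ \cite{Janssen}.
In classical frameworks, even acceptance under preferred semantics is tractable for bipartite graphs \cite{Dunne} and for graphs that become acyclic after deleting boundedly many arguments \cite{DOS}.
Theorem~\ref{thm:hard} shows that, for amplifying t-norms, both restrictions together do not suffice for grounded semantics.

The second is the hardness of least fixed points.
Etessami et al.\ \cite{EPRY} showed that the least fixed point of a one-dimensional monotone function, given by a Boolean circuit, is NP-hard to compute.
The idea of one variable climbing through the assignments until it meets a satisfying one is taken from there.
Bordeaux et al.\ \cite{BKNV} proved hardness for bound propagation over the integers.
Chatterjee et al.\ \cite{CLSS} proved NP-completeness of a feasibility problem for linear equations with minima and maxima, and Gawlitza and Seidl \cite{GS} studied least solutions of such equations by strategy iteration.
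The two rails in Lemma~\ref{lem:sweep} resemble the monotone simulation of negation for slice functions \cite{Berkowitz}.
Theorem~\ref{thm:hard} differs from these results in what it may use: there are no Boolean gates, rounding or sums of variables, only the sections of one fixed and generally nonlinear t-norm.

The third is the computation of fixed points of contractions in the maximum norm.
The polynomial-time search is due to OpenAI \cite{OpenAI}, and is explained and developed in \cite{Fearnley,Comin,ACIT}.
It is the only recent result on which our proofs depend, and only the polynomial-time upper bounds use it.
Our part on that side is the criterion, the decomposition into bands, and the passage to the true degrees.

One consequence reverses a familiar picture.
In Dung's theory, computing the grounded extension is no harder than computing a preferred one.
Now let $*$ be amplifying with affine sections.
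The map $N$ has a fixed point $E$ by Brouwer's theorem, and the vertex argument of Theorem~\ref{thm:degrees}(a) gives one of polynomial length.
Such an $E$ is preferred, since any admissible $E'\ge E$ satisfies $E'\le N(E')\le N(E)=E$.
So finding a preferred extension reduces to a total search problem in NP, and is not NP-hard unless $\mathrm{NP}=\mathrm{coNP}$ \cite{MP}.
Finding the grounded extension is NP-hard.

In summary, the complexity of $\Gr$ for a regular t-norm is decided by whether $\kappa$ is non-decreasing.
When it is not, and the t-norm is semialgebraic, SCC-recursion is optimal up to the constant in the exponent under the Exponential Time Hypothesis.

Three questions remain open.
Our reduction uses weights with polynomially many bits, and we do not know for which t-norms hardness persists with a fixed finite set of weights.
For damping t-norms outside the two classes of Theorem~\ref{thm:degrees}, we compute $2^{-k}$-grounded sets but do not bound their distance from the grounded extension.
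Finally, the polynomial inherited from Fact~\ref{fact:search} has a large degree, and a practical base function for the product or the \L ukasiewicz t-norm would be valuable.

\begin{thebibliography}{99}

\bibitem{ACIT} A.~Asadi, K.~Chatterjee, R.~Ibsen-Jensen, and P.~Totzke.
Approximating the values of concurrent stochastic games in polynomial time.
arXiv:2612.28612, 2026.

\bibitem{BGG} P.~Baroni, M.~Giacomin, and G.~Guida.
SCC-recursiveness: a general schema for argumentation semantics.
\emph{Artificial Intelligence}, 168:162--210, 2005.

\bibitem{Berkowitz} S.~J.~Berkowitz.
On some relationships between monotone and non-monotone circuit complexity.
Technical report, University of Toronto, 1982.

\bibitem{BKNV} L.~Bordeaux, G.~Katsirelos, N.~Narodytska, and M.~Y.~Vardi.
The complexity of integer bound propagation.
\emph{Journal of Artificial Intelligence Research}, 40:657--676, 2011.

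\bibitem{CLSS} K.~Chatterjee, R.~Luo, R.~Saona, and J.~Svoboda.
Linear equations with min and max operators: computational complexity.
In \emph{Proc.\ AAAI}, 2025. arXiv:2412.12228.

\bibitem{Comin} C.~Comin.
Explicit strongly polynomial bounds for mean-payoff and parity games.
arXiv:2612.09645, 2026.

\bibitem{Dung} P.~M.~Dung.
On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games.
\emph{Artificial Intelligence}, 77:321--357, 1995.

\bibitem{Dunne} P.~E.~Dunne.
Computational properties of argument systems satisfying graph-theoretic constraints.
\emph{Artificial Intelligence}, 171:701--729, 2007.

\bibitem{DOS} W.~Dvo\v{r}\'ak, S.~Ordyniak, and S.~Szeider.
Augmenting tractable fragments of abstract argumentation.
\emph{Artificial Intelligence}, 186:157--173, 2012.

\bibitem{EPRY} K.~Etessami, C.~Papadimitriou, A.~Rubinstein, and M.~Yannakakis.
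Tarski's theorem, supermodular games, and the complexity of equilibria.
In \emph{Proc.\ ITCS}, 2020. arXiv:1909.03210.

\bibitem{Fearnley} J.~Fearnley.
How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time.
arXiv:2612.02217, 2026.

\bibitem{GS} T.~M.~Gawlitza and H.~Seidl.
Solving systems of rational equations through strategy iteration.
\emph{ACM Transactions on Programming Languages and Systems}, 33(3), 2011.

\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane.
Which problems have strongly exponential complexity?
\emph{Journal of Computer and System Sciences}, 63:512--530, 2001.

\bibitem{Janssen} J.~Janssen, M.~De~Cock, and D.~Vermeir.
Fuzzy argumentation frameworks.
In \emph{Proc.\ IPMU}, 2008.

\bibitem{KMP} E.~P.~Klement, R.~Mesiar, and E.~Pap.
\emph{Triangular Norms}. Kluwer, 2000.

\bibitem{Krentel} M.~W.~Krentel.
The complexity of optimization problems.
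\emph{Journal of Computer and System Sciences}, 36:490--509, 1988.

\bibitem{MP} N.~Megiddo and C.~H.~Papadimitriou.
On total functions, existence theorems and computational complexity.
\emph{Theoretical Computer Science}, 81:317--324, 1991.

\bibitem{OpenAI} OpenAI.
Strongly polynomial linear programming.
Preprint, 2026.

\bibitem{Renegar} J.~Renegar.
On the computational complexity and geometry of the first-order theory of the reals, Part~I.
\emph{Journal of Symbolic Computation}, 13:255--299, 1992.

\bibitem{WS} Z.~Wang and Y.~Shen.
On SCC-recursiveness in quantitative argumentation.
arXiv:2006.08880.

\bibitem{Wu} J.~Wu, H.~Li, N.~Oren, and T.~J.~Norman.
G\"odel fuzzy argumentation frameworks.
In \emph{Proc.\ COMMA}, 2016.

\end{thebibliography}

\end{document}
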